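\documentclass[12pt, journal, onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\Expt}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\CSC}{C_{\mathrm{SC}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Channel capacity of mismatched successive cancellation decoding with a freely chosen kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the highest rate at which a successive cancellation decoder with a given mismatched metric can operate when the code designer may use any bijection as the kernel. For every discrete memoryless channel, and every product metric that is positive on all possible transitions, this rate is the Shannon capacity of the channel obtained by merging outputs whose metric vectors are proportional. Such a metric therefore costs no rate as long as it tells the outputs apart, although it may cost the entire capacity under maximum-metric decoding. For strictly positive metrics, the compound capacity of any family of merged channels is achievable. Every rate below these capacities is attained by one kernel of fixed size combined with Ar{\i}kan's transform, with complexity $O(N\log N)$ and error probability $2^{-N^\beta}$ for any $\beta<1/2$. The kernels are large, in general nonlinear, and obtained by random selection.
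\end{abstract}

\section{Introduction}
A receiver may have to work with a table of likelihoods that does not describe its channel. The table may have been built for other conditions, or simplified to fit the hardware. A well-studied instance is the following channel $W$ and metric $V$, with rows indexed by the inputs:
\begin{equation}\label{eq:example}
W=\begin{bmatrix}0.97&0.03&0\\0.1&0.1&0.8\end{bmatrix},\qquad
V=\begin{bmatrix}1&1&1\\1&0.5&1.36\end{bmatrix}.
\end{equation}
The capacity of $W$ is $0.7133$ bits. If the receiver selects the codeword of largest metric, then $0.1991$ bits are known to be achievable \cite{counter}, and no code can exceed $0.4081$ bits \cite{genie}.

The same table can instead be given to a successive cancellation (SC) decoder. Alsan \cite{alsan} studied this setting for Ar{\i}kan's polar codes \cite{arikan}, defined the polar mismatched capacity $C_{\mathrm P}(W,V)$, and gave a sequence of lower bounds on it. Alsan and Telatar \cite{boost} found pairs for which the polar transform raises the rate above the classical mismatched capacity. This leaves the question of how much of the loss can be recovered by SC decoding.

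In the classical problem the decoding rule is fixed and the code is arbitrary. We pose the same problem for the SC rule, by allowing any bijection in place of Ar{\i}kan's transform. The problem turns out to have a single-letter solution. Provided that the metric never rules out a possible transition, the only loss comes from outputs that the metric cannot distinguish at all. For the pair \eqref{eq:example}, SC decoding with the metric $V$ achieves the full $0.7133$ bits.

The gain comes from a feature of SC decoding that is usually counted as a weakness. At each step, the decoder sums the metric over all values of the later symbols, including the frozen ones. Most words in this sum are never transmitted. We call them \emph{decoys}, and we place them so that their total wrong likelihood behaves like the right likelihood.

\subsubsection*{Paper Outline}
We finish this section with notation and a review of earlier work. Section \ref{sec:kernels} defines the codes and the decoder, and Section \ref{sec:decoys} develops two tools for building decoys. The results are Theorems \ref{thm:capacity}--\ref{thm:polar} in Section \ref{sec:overview}, and their proofs are in Section \ref{sec:proofs}. Section \ref{sec:final} discusses consequences and limitations. Three lemmas are proved in the Appendix.

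\subsection{Preliminary Notations}
The input alphabet is $\cX=\mathbb Z_q$ with $q\ge2$, and the output alphabet $\cY$ is finite. For a discrete memoryless channel (DMC) $W$ and an input distribution $P$, we write $PW$ for the output distribution, $I(P,W)$ for the mutual information, and $C(W)$ for the capacity. Rates are in nats unless bits are specified.

A \emph{metric} is a function $V(y|x)\ge0$ with $\sum_xV(y|x)>0$ for every $y$. It need not be a channel. We put
\begin{equation}
v_y(x):=\frac{V(y|x)}{\sum_{x'}V(y|x')},\qquad
\ip{t}{v_y}:=\sum_xt(x)v_y(x)\quad\text{for }t\in\mathbb R^{\cX}.
\end{equation}
For words $x,y$ of equal length, let $v(x|y):=\prod_iv_{y_i}(x_i)$. This is a probability distribution in $x$. The \emph{merged channel} $W_V$ is obtained from $W$ by identifying outputs with the same vector $v_y$.

We call $W$ \emph{compatible} with $V$ if $V(y|x)>0$ whenever $W(y|x)>0$. This is the hypothesis written as $I(W,V)>-\infty$ in \cite{alsan}.

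\subsection{Earlier work on communication with a fixed decision rule}
The classical mismatched capacity $C(W,V)$ is the highest rate achievable under maximum-metric decoding \cite{CN}. The basic lower bound is the LM rate \cite{CK,hui}, which has been improved by multi-user constructions \cite{lapidoth,multiuser,SB}. Single-letter upper bounds appear in \cite{KG,genie}. The bounds do not meet in general, and no general single-letter formula is known; see \cite{survey}. For stochastic decoding, Molina and Guill\'en i F\`abregas \cite{molina} recently obtained a multi-letter characterization.

Besides \cite{alsan,boost}, the closest work is that of Scarlett, Martinez and Guill\'en i F\`abregas \cite{successive}. They study a successive decoder for the multiple-access channel which sums a mismatched metric over the other user's codebook, and they derive achievable rates for it. The words in their sums are actual codewords.

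Ar{\i}kan's codes under SC decoding do not achieve the compound capacity in general \cite{HKU}. They do so with a single metric on convex and one-sided families of symmetric channels \cite{alsanuniv}. Large kernels \cite{KSU} and nonlinear kernels \cite{presman} were introduced to improve the error exponent under matched decoding. We use them to improve the rate under mismatch.

Our proof borrows several ideas. Sums with weights $r^{-1/s}$ underlie the series representation of stable laws \cite{LWZ} and the frozen phase of the random energy model \cite{ruelle}. Indyk \cite{indyk} used stable weights to estimate norms by linear functionals. A fractional power of an averaged metric also occurs in the dual form of the superposition rate \cite{multiuser}. The staggered schedule of layers follows diagonal layering \cite{foschini} and the staircase construction of \cite{HU}. The use of finitely many channel models for a compound family goes back to \cite{BBT}; see also \cite{AZ}.

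\section{Preliminaries on Kernel Codes}\label{sec:kernels}

\subsection{The mismatched successive cancellation decoder}
A \emph{kernel} of length $\ell$ is a bijection $g:\cX^\ell\to\cX^\ell$. A \emph{kernel code} consists of $g$, an information set $\cA\subseteq\{1,\dots,\ell\}$, and fixed frozen values $u_i$ for $i\notin\cA$. The symbols $u_i$ with $i\in\cA$ are independent and uniform, and the encoder sends $g(u_1^\ell)$. The rate is $|\cA|(\ln q)/\ell$.

The synthetic metrics are
\begin{equation}\label{eq:synthetic}
V_g^{(i)}(y,u_1^{i-1}|u_i):=\sum_{u_{i+1}^\ell\in\cX^{\ell-i}}v\bigl(g(u_1^\ell)\,\big|\,y\bigr).
\end{equation}
For $i=1,\dots,\ell$, the decoder sets $\hat u_i$ to the frozen value if $i\notin\cA$, and otherwise to the maximizer of $V_g^{(i)}(y,\hat u_1^{i-1}|\cdot)$. When $g$ is Ar{\i}kan's transform, this is the decoder of \cite{alsan}. We count ties as errors. Our theorems and their proofs are unchanged if ties are broken at random.

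For the transmitted vector $u$, define
\begin{equation}\label{eq:lambda}
\lambda_i:=\frac{\sum_{u'\ne u_i}V_g^{(i)}(y,u_1^{i-1}|u')}{V_g^{(i)}(y,u_1^{i-1}|u_i)}.
\end{equation}
Compatibility makes the denominator positive. Decoding succeeds if $\lambda_i<1$ for all $i\in\cA$.

Let $\CSC(W,V)$ be the supremum of the rates at which kernel codes have vanishing error probability on $W$ under this decoder. For a family $\cW$ of channels, we define $\CSC(\cW,V)$ by requiring one sequence of codes whose error probability vanishes uniformly on $\cW$.

\subsection{Combining a kernel with Ar{\i}kan's transform}
Given a kernel $g$ of length $\ell$ and $M=2^d$, we define a kernel $g_M$ of length $N=\ell M$. Write the input row by row into an $\ell\times M$ array. Apply Ar{\i}kan's transform of length $M$ over $\mathbb Z_q$ to each row, and then apply $g$ to each column. To analyze this kernel we use the following result.

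\begin{theorem}[Ar{\i}kan and Telatar \cite{AT}]\label{thm:AT}
Let $\Xi_0,\Xi_1,\ldots\in[0,1]$ be adapted to a sequence of independent fair signs, with $\Xi_0$ constant. Suppose that $\Xi_{d+1}=\Xi_d^2$ after a plus sign, and that $\Xi_{d+1}$ is at most a fixed multiple of $\Xi_d$ after a minus sign. If $\Xi_d$ converges almost surely to a $\{0,1\}$-valued limit $\Xi_\infty$, then $\Prob[\Xi_d<2^{-2^{d\beta}}]\to\Prob[\Xi_\infty=0]$ for every $\beta\in(0,1/2)$.
\end{theorem}

\section{Preliminaries on Decoys}\label{sec:decoys}
In this section the vectors $v_y$ are assumed to be distinct.

We describe a weighted collection of decoys by a non-negative measure $\nu$ on $\cX^n$. Its contribution to a sum such as \eqref{eq:synthetic} is $\sum_x\nu(x)v(x|y)$. For a product measure $\nu=t_1\times\dots\times t_n$ this equals $\prod_i\ip{t_i}{v_{y_i}}$. The functions $y\mapsto\ip{t}{v_y}$ span a space of dimension at most $q$, which is in general too small to contain the true likelihoods. Fractional powers remove this restriction.

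\subsection{On fractional powers of the metric}
Fix $s,\gamma\in(0,1)$, and let $\theta$ be uniform on the cube $[\gamma/(2q),\gamma/q]^{\cX}$. For a distribution $p$ on $\cX$, put
\begin{equation}
\psi(y|p):=\Expt\bigl[\ip{p+\theta}{v_y}^s\bigr].
\end{equation}
This function is concave in $p$. Since $\max_xp(x)\ge1/q$, it satisfies
\begin{equation}\label{eq:psi}
\max\Bigl\{\ip{p}{v_y}^s,\frac{\gamma}{2q}\Bigr\}\le\psi(y|p)\le e^{\gamma}\bigl(\max_xp(x)\bigr)^s.
\end{equation}

\begin{proposition}\label{prop:synthesis}
There is an $\eta\in(0,1/2]$, depending only on $V$, $s$ and $\gamma$, with the following property. For every distribution $p$ and every function $\phi:\cY\to[1-\eta,1+\eta]$, there is a random vector $t\in[0,\infty)^{\cX}$ such that $\sum_xt(x)\le e^{2\gamma}$ and
\begin{equation}
\Expt\bigl[\ip{t}{v_y}^s\bigr]=\psi(y|p)\,\phi(y)\qquad\text{for all }y\in\cY.
\end{equation}
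\end{proposition}
\begin{IEEEproof}
We first show that the functions $\chi_y(\theta):=\ip{p+\theta}{v_y}^s$, $y\in\cY$, are linearly independent on the cube. Let $\theta_0$ be its center and put $t_0=p+\theta_0$. Distinct probability vectors are not proportional, so the vectors $v_y/\ip{t_0}{v_y}$ are distinct. Hence there is a direction $t'$ for which the numbers $\mu_y:=\ip{t'}{v_y}/\ip{t_0}{v_y}$ are distinct.

Suppose that $\sum_yc_y\chi_y=0$. Expanding this identity in powers of $z$ along the line $\theta_0+zt'$ gives
\begin{equation}
\binom sk\sum_yc_y\ip{t_0}{v_y}^s\mu_y^k=0\qquad\text{for }k=0,1,2,\dots
\end{equation}
Since $0<s<1$, none of the binomial coefficients vanishes. The Vandermonde determinant then gives $c_y=0$ for all $y$.

The Gram matrix $\Gamma_p=(\Expt[\chi_y\chi_{y'}])_{y,y'}$ is therefore invertible. It is continuous in $p$, so its inverse is bounded uniformly on the simplex. Let $b$ solve $(\Gamma_pb)_y=\psi(y|p)(\phi(y)-1)$, and put $\pi(\theta):=1+\sum_yb_y\chi_y(\theta)$. Then $\Expt[\pi\chi_y]=\psi(y|p)\phi(y)$. Moreover $|\pi-1|=O(\eta)$ uniformly in $p$, $\phi$ and $\theta$, so $0\le\pi\le e^{s\gamma}$ for small $\eta$. The vector $t:=\pi(\theta)^{1/s}(p+\theta)$ has the required properties.
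\end{IEEEproof}

\subsection{On sums with power-law weights}
The decoder only adds likelihoods. With suitable weights, however, a sum of independent terms follows their $s$-th moment.

\begin{proposition}\label{prop:sum}
Let $\xi_1,\dots,\xi_J$ be independent copies of a bounded random variable $\xi\ge0$, and put $\Sigma:=\sum_{r=1}^Jr^{-1/s}\xi_r$. Then
\begin{equation}\label{eq:sumupper}
\Expt[\Sigma^s]\le(1+\ln J)\,\Expt[\xi^s].
\end{equation}
If $z>0$ and $\xi^s\le Jz$ almost surely, then
\begin{equation}\label{eq:sumlower}
\Prob[\Sigma^s<z]\le\exp\bigl(1-\Expt[\xi^s]/z\bigr).
\end{equation}
\end{proposition}
\begin{IEEEproof}
We have $\max_r\xi_r^s/r\le\Sigma^s\le\sum_r\xi_r^s/r$. The upper bound gives \eqref{eq:sumupper}. The lower bound gives
\begin{equation*}
\Prob[\Sigma^s<z]\le\prod_{r=1}^J\bigl(1-\Prob[\xi^s\ge rz]\bigr)\le\exp\bigl(-\Expt\lfloor\xi^s/z\rfloor\bigr),
\end{equation*}
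which implies \eqref{eq:sumlower}.
\end{IEEEproof}

\subsection{On decoy trees}
Let $n,k,L$ be positive integers with $n\ge(k+1)L$. A \emph{node} of depth $j\in\{0,\dots,L\}$ is a sequence $(m_1,\dots,m_j)$ of elements of $\cX^k$. Nodes of depth $L$ are \emph{messages}, and $m^j$ denotes the ancestor of $m$ at depth $j$. There are $\Lambda_j:=q^{k(L-j)}$ messages extending a given node of depth $j$.

A \emph{decoy tree} assigns a codeword $x(m)\in\cX^n$ to each message. It also assigns to each node $a$ of depth $j\ge1$ a non-negative measure $\nu_a$ on $\cX^n$ such that
\begin{equation}\label{eq:mass}
\sum_x\nu_a(x)\le\Lambda_j\,q^{n-(k+1)L}.
\end{equation}
The rate of the tree is $kL(\ln q)/n$. The \emph{score} of a node is $G_a(y):=\sum_x\nu_a(x)v(x|y)$.

A node \emph{leaves $m$ at depth $j$} if it has depth at least $j$ and extends $m^{j-1}$ but not $m^j$. We put
\begin{equation}
\bar G_j(m,y):=\sum_aG_a(y)+\sum_{m'}v\bigl(x(m')\,\big|\,y\bigr),
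\end{equation}
where the sums run over the nodes $a$ and the messages $m'$ that leave $m$ at depth $j$. Given $c,c_1>0$, we call $(m,y)$ \emph{good} if
\begin{equation}\label{eq:good}
e^{-c_1n}\le G_{m^j}(y)\le\frac1{2L}
\quad\text{and}\quad
\bar G_j(m,y)\le e^{-cn}G_{m^j}(y)
\qquad\text{for }j=1,\dots,L.
\end{equation}
Every node of positive depth either lies on the path to $m$ or leaves it at exactly one depth. Hence, for a good pair,
\begin{equation}\label{eq:total}
\sum_aG_a(y)\le1,
\end{equation}
where the sum is over all nodes of positive depth.

\section{Overview of the Main Results}\label{sec:overview}

\subsection{The capacity of mismatched SC decoding}
\begin{theorem}\label{thm:capacity}
If the DMC $W$ is compatible with the metric $V$, then
\begin{equation}
\CSC(W,V)=C(W_V).
\end{equation}
For every $R<C(W_V)$ there is a $c>0$ such that, for all large $\ell$, some kernel code of length $\ell$ and rate at least $R$ has error probability at most $e^{-c\ell}$. At any fixed rate above $C(W_V)$, the error probability tends to one.
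\end{theorem}

In particular, $\CSC(W,V)=C(W)$ when the vectors $v_y$ are distinct, however poorly they describe $W$. The maximum-metric decoder also sees only these vectors, so $C(W,V)\le\CSC(W,V)$ for every compatible pair.

\begin{IEEEproof}[Proof Outline]
We use a superposition code with many layers, each of which changes the distribution of an input letter only slightly. The true per-letter likelihood ratio of a layer is then close to one, and can serve as $\phi$ in Proposition \ref{prop:synthesis}. By Proposition \ref{prop:sum}, suitable decoys have a score whose $s$-th power is close to the true likelihood ratio of the layer, up to a factor shared by the competing nodes. This gives a decoy tree (Proposition \ref{prop:tree}).

We then realize its weights by a bijection (Proposition \ref{prop:kernel}). Frozen symbols between the layers remove each set of decoys from the sums once it has been used. A tail of extra channel uses keeps all decoys distinct. One tail serves many blocks, so its cost in rate can be made arbitrarily small.
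\end{IEEEproof}

\begin{example}\normalfont
In \eqref{eq:example}, the ratios $V(y|1)/V(y|0)$ are $1$, $0.5$ and $1.36$. They are distinct, so $\CSC(W,V)=C(W)\approx0.7133$ bits, whereas $C(W,V)$ is at most about $0.4081$ bits.
\end{example}

\begin{example}\normalfont
Let $W$ and $V$ be binary symmetric channels with crossover probabilities $p<1/2$ and $p'\notin\{0,1/2,1\}$. Then $\CSC(W,V)=C(W)$. In comparison, $C(W,V)=0$ for $p'>1/2$ \cite{CN}. The quantity $C_{\mathrm P}(W,V)$ is defined in \cite{alsan} as the probability that a non-negative super-martingale converges to one. Here that process starts at $\sqrt{|1-2p'|}$, so $C_{\mathrm P}(W,V)\to0$ as $p'\to1/2$.
\end{example}

\subsection{One code and one metric for a family of channels}
The designer does not need to know the channel exactly.

\begin{theorem}\label{thm:compound}
Let $V$ be strictly positive, and let $\cW$ be any non-empty family of DMCs from $\cX$ to $\cY$. Then
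\begin{equation}
\CSC(\cW,V)=\max_P\inf_{W\in\cW}I(P,W_V).
\end{equation}
At every smaller rate, an error probability that decays exponentially in the length is achievable uniformly on $\cW$.
\end{theorem}

When the vectors $v_y$ are distinct, this is the compound capacity of $\cW$. No convexity or symmetry is required. For instance, given any such $V$ and any $0<R<R'$, one sequence of codes of rate $R$ is reliable on all channels on these alphabets whose symmetric capacity is at least $R'$.

\subsection{Coding theorem with a kernel of fixed size}
\begin{theorem}\label{thm:polar}
In the setting of Theorem \ref{thm:capacity} or Theorem \ref{thm:compound}, let $R$ be below the stated capacity. There is a kernel $g$, of some fixed length $\ell$, with the following property. For every $\beta\in(0,1/2)$ and all large $M=2^d$, some code with kernel $g_M$ and length $N=\ell M$ has rate at least $R$ and error probability at most $2^{-N^\beta}$ on each of the channels considered. Encoding and mismatched SC decoding take $O(N\log N)$ arithmetic operations, with a constant that depends on $\ell$ and $q$.
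\end{theorem}
\begin{IEEEproof}[Proof Outline]
Our kernels make the ratios $\lambda_i$ exponentially small with high probability. A Bhattacharyya-type parameter with a small exponent is then close to zero at every information position. Ar{\i}kan's transform reduces it further along almost all paths.
\end{IEEEproof}

\section{Proofs of the Theorems}\label{sec:proofs}
In the first two subsections we assume the following.
\begin{itemize}
\item[(a)] The vectors $v_y$ are distinct, and $\cW$ is a non-empty compact set of channels compatible with $V$.
\item[(b)] Every $W\in\cW$ can produce an output $y$ with $v_y(0)v_y(1)>0$.
\item[(c)] The distribution $P$ and the rate $R$ satisfy $0<R<\min\{H_0,I_0\}$, where $H_0:=-\ln\max_xP(x)$ and $I_0:=\min_{W\in\cW}I(P,W)$.
\end{itemize}

\subsection{Construction of a decoy tree}
\begin{proposition}\label{prop:tree}
There are positive integers $S,L$ and constants $c,c_1>0$ such that the following holds for every large multiple $n$ of $S$. Some decoy tree of length $n$, depth $L$ and rate at least $R$ satisfies
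\begin{equation}
\Prob\bigl[(m,y)\text{ is good}\bigr]\ge1-e^{-cn}\qquad\text{for every }W\in\cW,
\end{equation}
where $m$ is uniform and $y\sim W^n(\cdot|x(m))$.
\end{proposition}
\begin{IEEEproof}
\emph{Step 1: constants.} Choose $R_1$ and $\epsilon\in(0,1)$ such that $R<(1-\epsilon)R_1$ and $R_1<\min\{H_0,I_0\}$. Put $\zeta:=(I_0-R_1)/6$. Choose $s\in(R_1/H_0,1)$, and then $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:gamma}
R_1/s+2\gamma<\ln q\qquad\text{and}\qquad\gamma<\epsilon R_1.
\end{equation}
This is possible because $H_0\le\ln q$. Let $\eta$ be given by Proposition \ref{prop:synthesis}.

Let $X\sim P$. Let $T_1,T_2,\dots$ be conditionally independent observations of $X$, each equal to $X$ with probability $\alpha$ and otherwise drawn uniformly from $\cX$. Write $p_l$ for the conditional distribution of $X$ given $T_1^l$, so that $p_0=P$. All transition probabilities from $X$ to $T_l$ lie between $(1-\alpha)/q$ and $(1-\alpha)/q+\alpha$. By Bayes' rule we can fix $\alpha>0$ so small that
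\begin{equation}\label{eq:thin}
(1-\eta)p_{l-1}\le p_l\le(1+\eta)p_{l-1}
\end{equation}
always holds. The most frequent letter of $T_1^l$ equals $X$ with probability tending to one. We can therefore fix $K\ge1$ with $H(X|T_1^K)\le\zeta$.

By compactness, there is a finite set $\cN$ of strictly positive channels such that every channel $W$ satisfies $Q\ge e^{-\zeta}W$ entrywise for some $Q\in\cN$. Let $W\in\cW$, let $Q$ be such a channel, and let $Y$ be the output of $W$ for the input $X$, conditionally independent of the observations. Then
\begin{equation}\label{eq:telescope}
\sum_{l=1}^K\Expt\ln\frac{(p_lQ)(Y)}{(p_{l-1}Q)(Y)}
=\Expt\ln\frac{(p_KQ)(Y)}{(PQ)(Y)}
\ge I(T_1^K;Y)-\zeta\ge I_0-2\zeta.
\end{equation}
The first inequality uses $Q\ge e^{-\zeta}W$ in the numerator and $-\Expt\ln(PQ)(Y)\ge H(Y)$ in the denominator.

Finally, take $S$ so large that $L:=\lfloor(1-\epsilon)S\rfloor-K$ satisfies
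\begin{equation}\label{eq:S}
LR_1>SR\qquad\text{and}\qquad\gamma S+K+\zeta<\epsilon SR_1.
\end{equation}
For $n=Sh$, put
\begin{equation*}
k:=\lfloor hR_1/\ln q\rfloor,\qquad c_0:=\zeta+\ln(4q/\gamma),\qquad J:=\lceil e^{(c_0+2\gamma)n}\rceil.
\end{equation*}
For large $h$, the rate is at least $R$ and $n\ge(k+1)L$.

\emph{Step 2: the codewords.} Divide the $n$ positions into $S$ groups of size $h$. At a node of depth $j$, each position in group $\kappa$ carries $\min\{K,\max\{j+K-\kappa,0\}\}$ observations. The observations at the root are drawn from their marginal law, independently over positions.

A node of depth $j\ge1$ inherits the observations of its parent. Each position in the groups $j,j+1,\dots,j+K-1$ receives one more, namely observation number $K,K-1,\dots,1$, respectively. Each new observation is drawn from its conditional law given the earlier ones in that position, independently over positions and nodes.

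Let $p_{a,i}$ be the conditional distribution of $X$ given the observations in position $i$ at node $a$. Draw the letters of $x(m)$ independently from the distributions $p_{m,i}$. Writing $\bar a$ for the parent of $a$, define for $Q\in\cN$
\begin{equation*}
\phi^Q_{a,i}:=\frac{p_{a,i}Q}{p_{\bar a,i}Q},\qquad
\Phi^Q_a:=\prod_{i=1}^n\phi^Q_{a,i}(y_i),\qquad
\Psi_a:=\prod_{i=1}^n\psi(y_i|p_{a,i}).
\end{equation*}
By \eqref{eq:thin}, $\phi^Q_{a,i}$ takes values in $[1-\eta,1+\eta]$. It is identically one outside the $Kh$ positions that received an observation.

Given the observations at $\bar a$, the distributions $p_{a,i}$ are independent, with means $p_{\bar a,i}$. Since $\psi$ is concave in $p$, for every fixed $y$ we get
\begin{equation}\label{eq:martingale}
\Expt[\Phi^Q_a\mid\text{observations at }\bar a]=1,\qquad
\Expt[\Psi_a\mid\text{observations at }\bar a]\le\Psi_{\bar a}.
\end{equation}

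\emph{Step 3: the decoys.} For a node $a$ of depth $j\ge1$, and for $Q\in\cN$, $r\le J$ and $i\le n$, draw $t_{a,Q,r,i}$ according to Proposition \ref{prop:synthesis} with $p=p_{\bar a,i}$ and $\phi=\phi^Q_{a,i}$. Given the observations, these vectors are independent of each other and of the codewords. Put
\begin{equation}\label{eq:nu}
\nu_a(x):=\Lambda_j^{1/s}\sum_{Q\in\cN}\sum_{r=1}^Jr^{-1/s}\prod_{i=1}^nt_{a,Q,r,i}(x_i).
\end{equation}
The mass of $\nu_a$ is at most $|\cN|(1-s)^{-1}e^{2\gamma n}\Lambda_j^{1/s}$. Since $\Lambda_j^{1/s-1}q^{kL}\le q^{kL/s}\le e^{nR_1/s}$, condition \eqref{eq:mass} follows from \eqref{eq:gamma} for large $n$.

The score is $G_a=\Lambda_j^{1/s}\sum_Q\sum_rr^{-1/s}\xi_{Q,r}$, where $\xi_{Q,r}:=\prod_i\ip{t_{a,Q,r,i}}{v_{y_i}}\le e^{2\gamma n}$. Condition on all observations, all codewords and $y$. Then $\xi_{Q,1},\dots,\xi_{Q,J}$ are i.i.d., with $s$-th moment $\Psi_{\bar a}\Phi_a^Q$. By \eqref{eq:psi} and $\eta\le1/2$, the number $z:=e^{-\zeta h}\Psi_{\bar a}\Phi^Q_a$ is at least $e^{-c_0n}$, so $\xi_{Q,r}^s\le Jz$. Under this conditioning, Proposition \ref{prop:sum} gives
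\begin{align}
\Expt[G_a^s]&\le(1+\ln J)\,\Lambda_j\Psi_{\bar a}\sum_{Q\in\cN}\Phi^Q_a,\label{eq:Gupper}\\
\Prob\bigl[G_a^s<e^{-\zeta h}\Lambda_j\Psi_{\bar a}\Phi^Q_a\bigr]&\le\exp(1-e^{\zeta h})\qquad\text{for each }Q\in\cN.\label{eq:Glower}
\end{align}

\emph{Step 4: the correct nodes.} Fix $W\in\cW$, the transmitted message $m$, and a depth $j\ge1$. Write $\Psi:=\Psi_{m^{j-1}}$. The probability bounds below do not depend on $W$ or $m$.

Along the path to $m$, the positions are independent. In each position, the observations, the input and the output have the joint law of Step 1. For the channel $Q$ in \eqref{eq:telescope}, $\ln\Phi^Q_{m^j}$ is thus a sum of $Kh$ independent terms in $[-1,1]$, with total mean at least $h(I_0-2\zeta)$. By Hoeffding's inequality,
\begin{equation*}
\ln\Phi^Q_{m^j}\ge h(I_0-3\zeta)=h(R_1+3\zeta)
\end{equation*}
except with probability $e^{-\zeta^2h/(2K)}$. We combine this with \eqref{eq:Glower} and $\Lambda_{j-1}\le e^{hR_1}\Lambda_j$. Except with exponentially small probability,
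\begin{equation}\label{eq:correct}
G_{m^j}^s\ge e^{2\zeta h}\Lambda_{j-1}\Psi\qquad\text{and}\qquad G_{m^j}\ge e^{-c_0n/s}.
\end{equation}

We also need an upper bound on this score. At depth $j-1$, at least $S-j-K\ge L-j+\epsilon S$ groups carry no observation, and in those groups $p_{m^{j-1},i}=P$. By \eqref{eq:psi}, the inequality $sH_0>R_1$, and \eqref{eq:S}, every $Q\in\cN$ satisfies
\begin{equation*}
\Lambda_j\Psi\,\Phi^Q_{m^j}\le\exp\bigl\{h\bigl[R_1(L-j)+\gamma S-sH_0(L-j+\epsilon S)+K\bigr]\bigr\}\le e^{-\zeta h}.
\end{equation*}
By \eqref{eq:Gupper} and Markov's inequality, $G_{m^j}\le1/(2L)$ except with probability $O(he^{-\zeta h})$.

\emph{Step 5: the wrong nodes.} Now condition only on the observations along the path to $m$, on $x(m)$, and on $y$. Given the observations at $m^{j-1}$, the subtrees that leave $m$ at depth $j$ are independent of these variables.

Let $a$ be a node of depth $d\ge j$ in one of these subtrees. By \eqref{eq:Gupper} and repeated use of \eqref{eq:martingale},
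\begin{equation*}
\Expt[G_a^s]\le(1+\ln J)\,|\cN|\,\Lambda_d\Psi.
\end{equation*}
There are at most $\Lambda_{j-1}/\Lambda_d$ such nodes. For a message $m'$ in one of the subtrees, Jensen's inequality, \eqref{eq:psi} and \eqref{eq:martingale} give
\begin{equation*}
\Expt\bigl[v(x(m')|y)^s\bigr]\le\Expt\prod_i\ip{p_{m',i}}{v_{y_i}}^s\le\Expt[\Psi_{m'}]\le\Psi.
\end{equation*}
There are at most $\Lambda_{j-1}$ such messages. The $s$-th power is subadditive, so
\begin{equation*}
\Expt[\bar G_j^s]\le(L+1)(1+\ln J)\,|\cN|\,\Lambda_{j-1}\Psi.
\end{equation*}
Hence $\bar G_j^s\le e^{\zeta h}\Lambda_{j-1}\Psi$ except with probability $O(he^{-\zeta h})$. Together with \eqref{eq:correct}, this gives $\bar G_j\le e^{-\zeta h}G_{m^j}$.

Take a union bound over $j$. With $c_1=c_0/s$ and any $c\le\zeta/S$, condition \eqref{eq:good} fails with exponentially small probability in the ensemble, uniformly on $\cW$. Neither the ensemble nor \eqref{eq:good} depends on $W$. Lemma \ref{lem:select} therefore selects one tree for all $W\in\cW$, and the claim follows for a small enough $c$.
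\end{IEEEproof}

\subsection{From a decoy tree to a kernel}
\begin{proposition}\label{prop:kernel}
There is a $c'>0$ such that, for all large $\ell$, some kernel code of length $\ell$ and rate at least $R$, with all frozen values zero, satisfies
\begin{equation}\label{eq:margin}
\Prob\Bigl[\max_{i\in\cA}\lambda_i>e^{-c'\ell}\Bigr]\le e^{-c'\ell}\qquad\text{for every }W\in\cW.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Fix $R'$ with $R<R'<\min\{H_0,I_0\}$, and take a tree from Proposition \ref{prop:tree} for the rate $R'$. Choose an integer $D$, independent of $n$, such that $\tau:=q^{-Dn}$ satisfies
\begin{equation}\label{eq:tau}
q^n\tau\le e^{-(c+c_1)n}.
\end{equation}

\emph{Step 1: labels.} For each distinct codeword, choose one message with that codeword and call it \emph{live}. When $(m,y)$ is good, one recovers $m$ from $y$ by always moving to the child of largest score. No decoder can succeed with probability greater than the fraction of live messages. That fraction is therefore at least $1-e^{-cn}$.

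A \emph{label} is a word $w\in\cX^n$, parsed as
\begin{equation*}
w=(m_1,f_1,m_2,f_2,\dots,m_L,f_L).
\end{equation*}
Each $m_j$ has $k$ symbols. The separators $f_1,\dots,f_{L-1}$ have one symbol each, and $f_L$ has the remaining $n-(k+1)L+1$ symbols. A label is \emph{valid} if all separators are zero and its message $m$ is live. We then write $x(w):=x(m)$. If the first non-zero separator is $f_j$, we say that $w$ \emph{belongs to} the node $m^j$.

At least $\Lambda_jq^{n-(k+1)L}$ labels belong to each node $a$ of depth $j$. Split $\nu_a$ equally among them, and call the share of $w$ by the name $\nu_w$. By \eqref{eq:mass}, its mass is at most one. For the remaining invalid labels put $\nu_w:=0$. Write $G_w(y):=\sum_x\nu_w(x)v(x|y)$. For each invalid $w$, fix a map
\begin{equation*}
\hat x_w:\cX^{Dn}\to\cX^n\cup\{*\}
\end{equation*}
that takes each value $x\in\cX^n$ exactly $\lfloor\nu_w(x)/\tau\rfloor$ times.

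\emph{Step 2: the bijection.} Apply Lemma \ref{lem:tail} with this $D$. It gives lengths $n_0$, $n_1=(D+2)n$ and $n_2$, and tail words $z(r,\omega)$ and $z_*(r,\omega)$ for $r\in\cX^{n_1}$ and $\omega\in\cX^{n_2}$. The tail length is $n_0+n_1+n_2=D'n$ for a constant $D'$. Fix an integer $B$ with $BR'/(B+D')>R$, and put $\ell:=(B+D')n$.

Parse the kernel input, in decoding order, as
\begin{equation*}
(u_0,w_1,\dots,w_B,\rho,\omega)\in\cX^{n_0+2n}\times(\cX^n)^B\times\cX^{Dn}\times\cX^{n_2}.
\end{equation*}
We first define $g$ for $u_0=0$. If all labels are valid, the output is
\begin{equation*}
\bigl(x(w_1),\dots,x(w_B),\,z(r,\omega)\bigr),\qquad r:=(0,0,\rho).
\end{equation*}
Otherwise let $w_b$ be the first invalid label. Put $r:=(b,w_b,\rho)$, where $b$ is written with $n$ symbols. The output is
\begin{equation*}
\begin{cases}
\bigl(x(w_1),\dots,x(w_{b-1}),\,\hat x_w(\rho),\,w_{b+1},\dots,w_B,\,z(r,\omega)\bigr)&\text{if }\hat x_w(\rho)\ne*,\\
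\bigl(x(w_1),\dots,x(w_{b-1}),\,0,\,w_{b+1},\dots,w_B,\,z_*(r,\omega)\bigr)&\text{if }\hat x_w(\rho)=*,
\end{cases}
\end{equation*}
where $w=w_b$.

This map is injective. The tail determines $\omega$ and $r$, and hence $\rho$ and the position and value of the first invalid label, if there is one. The blocks holding codewords determine their labels, because live messages have distinct codewords. The later labels are copied into the output. We extend the map arbitrarily to a bijection $g$ of $\cX^\ell$.

The information positions are the segments $m_j$ of the $B$ labels. All other positions are frozen to zero. The rate is at least $BR'/(B+D')>R$. Since $u_0$ comes first, the arbitrary extension does not enter any decision.

\emph{Step 3: the sums computed by the decoder.} If all $B$ messages are live, the encoder sends their codewords followed by $z(0,0)$. Write $y_b$ for the output of block $b$. With probability at least $1-2Be^{-cn}-e^{-n}$, all messages are live, all blocks are good, and the bounds of Lemma \ref{lem:tail} hold. We work on this event.

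Fix $u_0=0$, any valid labels $w_1,\dots,w_{b-1}$, and a label $w$ in position $b$. The sum of $v(g(u)|y)$ over all completions has the form
\begin{equation}\label{eq:factor}
\tau^{-1}q^{-n_0-n_1}\Bigl(\prod_{b'<b}v\bigl(x(w_{b'})\,\big|\,y_{b'}\bigr)\Bigr)\,\Omega_b(w),
\end{equation}
where $\Omega_b(w)$ does not depend on the earlier labels.

Suppose that $w$ is invalid. Each later block then sums to one. Rounding the numbers $\nu_w(x)$ down to multiples of $\tau$ lowers $G_w$ by at most $\tau$. There are at most $\tau^{-1}$ values of $\rho$ with $\hat x_w(\rho)=*$. Hence \eqref{eq:tail1} and \eqref{eq:tail2} give
\begin{equation}\label{eq:invalid}
\tfrac12\bigl(G_w(y_b)-\tau\bigr)\le\Omega_b(w)\le\tfrac32\bigl(G_w(y_b)+\tau\bigr).
\end{equation}

If $w$ is valid, then
\begin{equation}\label{eq:valid}
\Omega_b(w)=v\bigl(x(w)\,\big|\,y_b\bigr)\,F_{b+1}.
\end{equation}
Here $F_b:=\sum_w\Omega_b(w)$ for $b\le B$, and $F_{B+1}$ is the normalized sum over $(\rho,\omega)$, which is at most $3/2$ by \eqref{eq:tail1}. The valid labels have distinct codewords, so their values $v(x(w)|y_b)$ sum to at most one. By \eqref{eq:total}, \eqref{eq:tau} and \eqref{eq:invalid},
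\begin{equation*}
F_b\le\tfrac32(1+q^n\tau)+F_{b+1}\le3+F_{b+1}.
\end{equation*}
Thus $F_b\le3(B+1)$ for all $b$.

\emph{Step 4: the decisions.} Let $i$ be an information position in segment $j$ of block $b$, and let $m$ be the message of that block. The factor in front of $\Omega_b$ in \eqref{eq:factor} is positive by compatibility, and it cancels in $\lambda_i$. Write $G:=G_{m^j}(y_b)$. By \eqref{eq:good} and \eqref{eq:tau}, $q^n\tau\le e^{-cn}G$.

The denominator of $\lambda_i$ includes every label that belongs to $m^j$. By \eqref{eq:invalid}, it is at least $(G-q^n\tau)/2\ge G/4$ for large $n$.

A label in the numerator has the correct segments $m_1,\dots,m_{j-1}$, zero separators $f_1,\dots,f_{j-1}$, and a wrong $j$-th segment. It therefore belongs to a node that leaves $m$ at depth $j$, or is valid with a message that does so, or has $\nu_w=0$. By \eqref{eq:invalid} and \eqref{eq:valid}, the numerator is at most
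\begin{equation*}
3(B+1)\bigl(\bar G_j(m,y_b)+q^n\tau\bigr)\le6(B+1)e^{-cn}G.
\end{equation*}
Consequently $\lambda_i\le24(B+1)e^{-cn}$. Since $\ell/n$ is constant, this proves \eqref{eq:margin} for large multiples of $S(B+D')$.

For other lengths, prepend a bounded number of frozen symbols and send them uncoded. This changes no $\lambda_i$, and the rate remains at least $R$ for large $\ell$.
\end{IEEEproof}

\subsection{Proof of Theorems \ref{thm:capacity} and \ref{thm:compound}}
The decoder depends on the output only through the vectors $v_{y_i}$. A kernel code with its SC decoder is therefore a code for $W_V$. The converse parts follow from the strong converse for DMCs \cite{book} and the converse for compound channels \cite{BBT}.

For the direct parts, merge the outputs so that the vectors $v_y$ are distinct. We may assume that the claimed capacity is positive and that $R>0$.

For Theorem \ref{thm:compound}, replace the family by its closure. This does not change the formula, because mutual information is continuous. Conditions (a) and (b) hold since $V$ is strictly positive.

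For Theorem \ref{thm:capacity}, take $\cW=\{W\}$. If $v_y$ is a point mass for every possible output, then compatibility forces it to be the point mass at the transmitted letter. In that case every kernel is decoded without error at rate $\ln q$. Otherwise some possible output has two positive entries in $v_y$. We rename the input letters so that these are $0$ and $1$. This renaming can be absorbed into the kernel, and it gives (b).

In both settings, let $P$ maximize $\min_WI(P,W)$. Lemma \ref{lem:minentropy} gives $H_0\ge I_0$, so (c) holds for every positive $R$ below the claimed capacity. Proposition \ref{prop:kernel} completes the proof.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:polar}}
We make the same reductions, and set aside the error-free case. Fix $R'$ between $R$ and the capacity. Take a code $(g,\cA)$ of rate at least $R'$ from Proposition \ref{prop:kernel}, with a length $\ell$ to be chosen below.

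We follow the parameter $Z:=\Expt[\lambda^\sigma]$ for a small $\sigma\in(0,1]$. For $q=2$ and $\sigma=1/2$, this is the mismatched Bhattacharyya parameter of \cite{alsan}. A free exponent is used in the same way in \cite{CTS}.

Let $v_{\min}$ be the smallest positive value of $v_y(x)$. The denominator in \eqref{eq:lambda} contains the transmitted word, and the numerator is at most one. Hence $\lambda_i\le v_{\min}^{-\ell}$. Choose $\sigma$ with $v_{\min}^{-\sigma}\le e^{c'/2}$. By \eqref{eq:margin},
\begin{equation*}
\Expt[\lambda_i^\sigma]\le z_0:=e^{-c'\sigma\ell}+e^{-c'\ell/2}\qquad\text{for }i\in\cA\text{ and }W\in\cW.
\end{equation*}
Fix $\ell$ so large that $(1-20\sqrt{z_0})R'>R$. In particular $z_0<1/400$.

In the array defining $g_M$, freeze the rows outside $\cA$ to zero. For now, let all entries in the other rows be independent and uniform. After the row transforms, the columns are independent inputs of the code $(g,\cA)$. Each row transform is a bijection, so the decoder's sum over later rows factorizes over the columns. Given the earlier rows, row $i$ is therefore decoded by Ar{\i}kan's recursion, applied to $M$ independent copies of the metric $V_g^{(i)}$.

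Consider one step of this recursion, with all earlier symbols correct. Let $r_1(e)$ and $r_2(e)$ be the two incoming metrics at the true symbol plus $e$, normalized so that $r_1(0)=r_2(0)=1$. Their ratios $\lambda'=\sum_{e\ne0}r_1(e)$ and $\lambda''=\sum_{e\ne0}r_2(e)$ are i.i.d. The outgoing ratios satisfy
\begin{align*}
\lambda^-&=\frac{\sum_{e\ne e'}r_1(e)r_2(e')}{\sum_er_1(e)r_2(e)}\le\lambda'+\lambda''+\lambda'\lambda'',\\
\lambda^+&=\sum_{e\ne0}r_1(e)r_2(e)\le\lambda'\lambda''.
\end{align*}
Thus $Z^+\le Z^2$, and $Z^-\le3Z$ whenever $Z\le1$.

Put $\Xi_0:=z_0$. After a plus step let $\Xi_{d+1}:=\Xi_d^2$. After a minus step let $\Xi_{d+1}:=3\Xi_d$ if this is at most $1/400$, and $\Xi_{d+1}:=1$ otherwise. The value one is absorbing, and $\Xi_{d+1}\le1200\,\Xi_d$ always holds. As long as $\Xi_d<1$, it bounds $Z$ for every row in $\cA$ and every channel in $\cW$.

Since $(\sqrt3+1/20)/2<0.9$, the process $\min\{\Xi_d,1/400\}^{1/2}$ is a super-martingale, and
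\begin{equation*}
\Expt\bigl[\sqrt{\Xi_d}\,\mathbf 1\{\Xi_d<1\}\bigr]\le0.9^d.
\end{equation*}
Absorption therefore has probability at most $20\sqrt{z_0}$, and otherwise $\Xi_d\to0$ almost surely.

Fix $\beta'\in(\beta,1/2)$. In each row of $\cA$, use as information positions the paths with $\Xi_d<2^{-M^{\beta'}}$. By Theorem \ref{thm:AT}, the overall rate is at least $R$ for large $M$. Since $\Prob[\lambda\ge1]\le Z$, the error probability averaged over the remaining frozen values is at most $N2^{-M^{\beta'}}$. Lemma \ref{lem:select} fixes those values for all channels at the cost of a factor polynomial in $N$. The result is below $2^{-N^\beta}$ for large $M$.

Each column requires a number of operations that depends only on $\ell$ and $q$, and each row requires $O(M\log M)$ operations. This gives the complexity bound.\hfill$\blacksquare$

\section{Final remarks}\label{sec:final}

\subsection{Complexity}
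Theorem \ref{thm:polar} is an asymptotic statement. The kernel depends on the metric and on the target rate, and evaluating \eqref{eq:synthetic} directly costs a constant that is exponential in $\ell$. The construction needs more layers when the vectors $v_y$ are close together. We do not claim that it is practical. We also leave open the corresponding capacities for linear kernels, for min-sum decoding, and for continuous output alphabets.

\subsection{Successive cancellation versus maximum-metric and list decoding}
Alsan \cite{alsan} asked how mismatched SC decoding relates to list decoding and to maximum-metric decoding. For general kernels, the usual order of these decoders can be reversed. An SC list decoder that never discards a path selects the codeword of largest metric. At rates strictly between $C(W,V)$ and $C(W_V)$, our codes are reliable with list size one, but not with an unbounded list.

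The later frozen symbols are essential for the margin in \eqref{eq:margin}. Suppose that all frozen positions precede all information positions. Then $\prod_{i\in\cA}(1+\lambda_i)^{-1}$ is the share of the transmitted word in the total metric of the code. In that case \eqref{eq:margin} implies successful maximum-metric decoding, so the rate cannot exceed $C(W,V)$.

\subsection{The compatibility hypothesis}
Theorem \ref{thm:capacity} is false without compatibility. Let $V$ be the binary erasure channel with erasure probability $1/2$. Let $W$ map the input $0$ to a uniform bit and the input $1$ to the erasure. Then $C(W_V)$ is one bit.

For each message of a kernel code, consider the words $g(u)$ that agree with its input up to the last information position. These sets are disjoint. Suppose that a codeword with $z$ zeros is decoded with probability at least $1/2$. Its set must contain a word of positive metric for at least half of the $2^z$ possible outputs, and so it has at least $2^{z-1}$ elements. The number of such codewords is at most $\min\{\binom\ell z,2^{\ell+1-z}\}$. Hence, with $h_2$ the binary entropy function,
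\begin{equation*}
\CSC(W,V)\le\max_{0\le\alpha\le1}\min\{h_2(\alpha),1-\alpha\}<1\quad\text{bit}.
\end{equation*}

\section*{Appendix}

\begin{lemma}\label{lem:select}
Let $\cW$ be a compact set of DMCs. Consider a random design of length $n$ that specifies an encoder and a failure event depending on the message and the output. Suppose that its law does not depend on the channel, and that its average failure probability is at most $\delta$ for each $W\in\cW$. Then some realization has failure probability at most $(n+1)^{q|\cY|}\delta$ for all $W\in\cW$.
\end{lemma}
\begin{IEEEproof}
The probability $W^n(y|x)$ depends on $(x,y)$ only through its joint type. For each joint type, choose a channel in $\cW$ that maximizes it. This gives at most $(n+1)^{q|\cY|}$ channels, whose $n$-letter laws sum to at least $W^n$ pointwise for every $W\in\cW$. Choose a realization for which the sum of the failure probabilities over these channels is at most its mean.
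\end{IEEEproof}

The next bound is standard for a single channel.

\begin{lemma}\label{lem:minentropy}
Let $\cW$ be compact, and let $P$ attain $C:=\max_P\min_{W\in\cW}I(P,W)$. Then $P(x)\le e^{-C}$ for every $x$.
\end{lemma}
\begin{IEEEproof}
For $0<t<P(x)$, write $P=t\mathbf 1_x+(1-t)P_t$, where $\mathbf 1_x$ is the point mass at $x$. With $\operatorname{Div}$ denoting relative entropy, every $W$ satisfies
\begin{equation*}
I(P,W)\le\sum_{x'}P(x')\operatorname{Div}\bigl(W(\cdot|x')\,\|\,P_tW\bigr)\le t\ln\frac1{P_t(x)}+(1-t)I(P_t,W).
\end{equation*}
The last step uses $P_tW\ge P_t(x)W(\cdot|x)$. Choose $W\in\cW$ with $I(P_t,W)\le C$. Since $I(P,W)\ge C$, we obtain $C\le-\ln P_t(x)$. Now let $t\to0$.
\end{IEEEproof}

\begin{lemma}\label{lem:tail}
Assume (a)--(c) of Section \ref{sec:proofs}, and fix an integer $D\ge1$. There are positive integers $D_0,D_2$ such that the following holds for large $n$, with $n_0=D_0n$, $n_1=(D+2)n$ and $n_2=D_2n$. There are words
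\begin{equation*}
z(r,\omega),\ z_*(r,\omega)\in\cX^{n_0+n_1+n_2},\qquad r\in\cX^{n_1},\ \omega\in\cX^{n_2},
\end{equation*}
and one function that recovers $(r,\omega)$ from either word. For every $W\in\cW$, if $z(0,0)$ is sent and $y$ is received, then with probability at least $1-e^{-n}$, simultaneously for all $r$,
\begin{align}
\tfrac12\le q^{n_0+n_1}\sum_\omega v\bigl(z(r,\omega)\,\big|\,y\bigr)&\le\tfrac32,\label{eq:tail1}\\
q^{n_0+n_1}\sum_\omega v\bigl(z_*(r,\omega)\,\big|\,y\bigr)&\le\tfrac32\,q^{-Dn}.\label{eq:tail2}
\end{align}
\end{lemma}
\begin{IEEEproof}
We use random linear hashing. Draw $\delta\in\cX^{n_0+n_1+n_2}$, $e_0\in\cX^{n_0}$, and matrices $A_0\in\mathbb Z_q^{n_0\times n_2}$ and $A_1\in\mathbb Z_q^{n_1\times n_2}$, independently and uniformly. Put
\begin{equation*}
z(r,\omega):=\delta+(A_0\omega,\ r+A_1\omega,\ \omega),\qquad
z_*(r,\omega):=\delta+(e_0,\ r+A_1\omega,\ \omega).
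\end{equation*}
The last two components determine $(r,\omega)$. The transmitted word is $\delta$, so the letters of $y$ are i.i.d. and independent of $(e_0,A_0,A_1)$.

For fixed $\delta$ and $y$, let $(Z_0,Z_1,Z_2)$ have the product law $v(\delta+\cdot\,|y)$, and write $\Prob_v$ for this law. Put $\Sigma:=(Z_0-A_0Z_2,\ Z_1-A_1Z_2)$. The sums over $\omega$ in \eqref{eq:tail1} and \eqref{eq:tail2} equal, respectively,
\begin{equation*}
\Prob_v[\Sigma=(0,r)]\qquad\text{and}\qquad\Prob_v[Z_0=e_0]\,\Prob_v[Z_1-A_1Z_2=r].
\end{equation*}
It therefore suffices to ensure that
\begin{equation}\label{eq:tailgoal}
q^{n_0}\Prob_v[Z_0=e_0]\le q^{-Dn}\qquad\text{and}\qquad
\max_w\bigl|q^{n_0+n_1}\Prob_v[\Sigma=w]-1\bigr|\le\tfrac12.
\end{equation}

Every $W\in\cW$ has at least two possible outputs, by (c). At most one of them has a uniform $v_y$, by (a). Let $Y$ be the output for a uniform input. Strict concavity of the square root and compactness of $\cW$ give a constant $\mu_0<1$ such that
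\begin{equation*}
\Expt\Bigl[\frac1q\sum_x\sqrt{q\,v_Y(x)}\Bigr]\le\mu_0\qquad\text{for all }W\in\cW.
\end{equation*}
Apply Markov's inequality to the square root of $q^{n_0}\Prob_v[Z_0=e_0]$. The first condition in \eqref{eq:tailgoal} fails with probability at most $q^{Dn/2}\mu_0^{n_0}$. This is at most $e^{-2n}$ for a suitable $D_0$.

For the second condition, let $A$ be the matrix formed by stacking $A_0$ and $A_1$, and let $\hat v_y$ be the Fourier transform of $v_y$ on $\mathbb Z_q$. By Fourier inversion, the maximum in \eqref{eq:tailgoal} is at most
\begin{equation}\label{eq:fourier}
\sum_{f\in\mathbb Z_q^{n_0+n_1}\setminus\{0\}}\ \prod_{i=1}^{n_2}\bigl|\hat v_{y_{n_0+n_1+i}}\bigl((A^{\mathsf T}f)_i\bigr)\bigr|.
\end{equation}
For $f\ne0$, the entries of $A^{\mathsf T}f$ are independent and uniform on a non-zero subgroup of $\mathbb Z_q$. Each is thus non-zero with probability at least $1/2$. If $v_y(0)v_y(1)>0$, then $|\hat v_y|<1$ at every non-zero frequency.

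By (b) and compactness, each factor in \eqref{eq:fourier} has mean at most some $\mu_1<1$, uniformly on $\cW$. The mean of \eqref{eq:fourier} is therefore at most $q^{n_0+n_1}\mu_1^{n_2}$. For a suitable $D_2$, the second condition in \eqref{eq:tailgoal} also fails with probability at most $e^{-2n}$. Lemma \ref{lem:select} now fixes $(\delta,e_0,A_0,A_1)$ for all of $\cW$.
\end{IEEEproof}

\end{document}
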